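\documentclass[12pt]{amsart}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\def\RR{{\mathbb R}}
\def\CC{{\mathbb C}}
\def\ZZ{{\mathbb Z}}
\def\PP{{\mathbb P}}
\def\EE{{\mathbb E}}
\def\FF{{\mathcal F}}
\def\ii{{\mathrm i}}
\def\eps{\varepsilon}
\DeclareMathOperator{\fix}{Fix}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\begin{document}

\title[Stochastic fixed-point iterations with i.i.d.\ noise]{Stochastic fixed-point iterations with i.i.d.\ noise: Sharp error bounds for constant stepsizes}
\author{Claude}
\date{Autonomous unpublished manuscript}

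\begin{abstract}
We determine, up to logarithmic factors, the worst-case expected residual of the last iterate of the stochastic Krasnoselskii--Mann iteration, when the stepsize $\alpha\le\frac12$ is constant and the evaluations are i.i.d.\ nonexpansive maps with uniformly bounded variance. Additive i.i.d.\ noise is a special case. Let $\tau=n\alpha\geq 1$, let $R$ be the initial distance to the fixed points, and let $\eps$ be the product of $\sqrt\alpha$, the standard deviation of the noise, and the martingale type-2 constant of the norm. The known bound, which holds for martingale noise, is $O(R/\sqrt\tau+\eps\sqrt\tau)$. For i.i.d.\ evaluations we prove the bound $O(R/\sqrt\tau+\sqrt{R\eps}+\eps\,\tau^{1/4})$ in every finite dimensional norm. We show that it is attained, up to logarithms, by additive Gaussian noise in the supremum norm with a dimension polynomial in $n$. In these examples the noise sustains a rotation that the noiseless iteration would damp. If the norm is uniformly convex of power type 2, the bound improves to $O(R/\sqrt\tau+\eps\ln(e\tau))$. This gives the Euclidean rate $n^{-1/4}$ in place of $n^{-1/6}$, up to a logarithm and with no smoothness of the norm or of the map. The improvement fails in dimension 3 for noise that is independent but not identically distributed.
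\end{abstract}

\maketitle

\section{Introduction}

Let $\|\cdot\|$ be an arbitrary norm on $\RR^d$, and let $T:\RR^d\to\RR^d$ be a nonexpansive map with $\fix(T)\neq\emptyset$. When $T$ can only be evaluated with a random error, the simplest way to look for a fixed point is the stochastic Krasnoselskii--Mann iteration
\begin{equation}\label{skm}\tag{\textsc{skm}}
(\forall\,k\geq 1)\qquad x_k=(1-\alpha)\,x_{k-1}+\alpha\,(Tx_{k-1}+U_k).
\end{equation}
We run it from a deterministic $x_0$ for $n$ steps with a constant stepsize $\alpha$, and we ask how large the expected residual $\EE\|x_n-Tx_n\|$ can be.

Bravo and Cominetti \cite{BC} obtained the first error bounds for \eqref{skm} in general norms. For martingale difference noise with bounded variance their best rate is $n^{-1/6}$, against $n^{-1/4}$ for a randomly selected iterate in a Euclidean space. Their proof averages the noise and then handles what remains as an arbitrary perturbation. It therefore makes no distinction between a general martingale and the basic situation in which every step draws a fresh sample from one and the same distribution.

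This paper is about that basic situation. We assume that
\[
Tx_{k-1}+U_k=F(x_{k-1},\xi_k)
\]
for a measurable map $F$ and i.i.d.\ samples $\xi_k$, and that
\begin{align}
&\text{$F(\cdot,\xi)$ is nonexpansive for every $\xi$,}\label{H1}\tag{$\textsc h_1$}\\
&\text{$\EE F(x,\xi)=Tx$ \ and \ $\EE\|F(x,\xi)-Tx\|^2\le\theta^2$ \ for all $x\in\RR^d$,}\label{H2}\tag{$\textsc h_2$}\\
&\text{$0<\alpha\le\tfrac12$ \ and \ $\tau\triangleq n\alpha\ge1$.}\label{H3}\tag{$\textsc h_3$}
\end{align}
Additive i.i.d.\ noise, $F(x,\xi)=Tx+\xi$ with $\xi$ centered and square integrable, satisfies \eqref{H1} and \eqref{H2}. The error bounds are expressed in terms of $\tau$ and
\[
R\ge\dist(x_0,\fix(T)),\qquad \eps\triangleq\mu\,\theta\sqrt\alpha,
\]
where $\mu$ is the martingale type-2 constant of the norm, recalled in \S\ref{sec:notation}. In this notation, the argument of \cite{BC} gives
\begin{equation}\label{eq:BC}
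\EE\|x_n-Tx_n\|\le C\Big(\frac{R}{\sqrt\tau}+\eps\sqrt\tau\Big).
\end{equation}

\subsection{Our contribution}
We show that i.i.d.\ evaluations obey a different law from \eqref{eq:BC}, and we identify that law up to logarithmic factors.

\vspace{1.5ex}
\noindent{\bf\em Error bounds} (under \eqref{H1}, \eqref{H2}, \eqref{H3}):
\begin{itemize}\setlength\itemsep{0.5em}
\item Theorem \ref{thm:general} proves that in every norm
\begin{equation}\label{eq:main}
\EE\|x_n-Tx_n\|\le C\Big(\frac R{\sqrt\tau}+\sqrt{R\eps}+\eps\,\tau^{1/4}\Big).
\end{equation}
\item Theorem \ref{thm:convex} treats norms that are uniformly convex of power type 2, such as $\ell_p$ for $1<p\le2$. For them the right-hand side can be replaced by a multiple of $R/\sqrt\tau+\eps\ln(e\tau)$. Thus the last iterate has the Euclidean rate $n^{-1/4}$ up to a logarithm, even when the unit sphere has corners.
\end{itemize}

\vspace{1ex}
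\noindent{\bf\em Lower bounds:}
\begin{itemize}\setlength\itemsep{0.5em}
\item Theorem \ref{thm:lower} shows that \eqref{eq:main} is sharp up to a power of $\ln n$, for all values of $R,\theta$ and all $\alpha,n$ allowed by \eqref{H3}. The examples depend on these parameters. They use additive i.i.d.\ Gaussian noise and order preserving maps in the supremum norm, in dimension $O(n^4)$.
\item Proposition \ref{prop:resonance} shows that identical distribution is essential. In a three dimensional space covered by Theorem \ref{thm:convex}, independent Gaussian noise with a time dependent variance attains the term $\eps\sqrt\tau$ of \eqref{eq:BC}.
\end{itemize}

\vspace{1ex}
For fixed $R,\theta,\mu$ and the stepsize $\alpha=n^{-a}$ with $0<a<1$, the bounds are of order $n^{-\kappa}$ up to logarithms, with the following exponents.
\begin{center}
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{l|c|c|c}
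noise and norm & $\kappa$ & $\kappa>0$ iff & best $\kappa$\\ \hline
martingale, any norm \cite{BC} & $\min\{\frac{1-a}2,\,a-\frac12\}$ & $a>\frac12$ & $\frac16$\\
i.i.d., any norm & $\min\{\frac{1-a}2,\,\frac a4,\,\frac{3a-1}4\}$ & $a>\frac13$ & $\frac16$\\
i.i.d., power type 2 convexity & $\min\{\frac{1-a}2,\,\frac a2\}$ & $a>0$ & $\frac14$
\end{tabular}
\end{center}

The terms $\sqrt{R\eps}$ and $\eps\,\tau^{1/4}$ have a common origin. Averaging damps a rotation of angular speed $\omega$ at the rate $\omega^2$, and this accounts for the term $R/\sqrt\tau$. We will see that stationary noise can cancel this damping. It can keep a rotation of amplitude $D$ going at speed about $\sqrt{D\eps}$, and no faster. The amplitude is supplied either by the initial condition, with $D=R$, or by the accumulated noise, with $D=\eps\sqrt\tau$. Uniform convexity of power type 2 rules out the cancellation.

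\subsection{Some notation}\label{sec:notation}
We write $A=I-T$, which is 2-Lipschitz. The symbol $\EE_k$ denotes conditional expectation given the history $\FF_k$ of the first $k$ steps. The letters $C$ and $c$, as well as the constants in $O(\cdot)$, denote positive universal constants that may change from line to line.

Throughout, $\mu\ge1$ is a constant such that
\begin{equation}\label{eq:type}
\EE\Big\|\sum\nolimits_k\Delta_k\Big\|^2\le\mu^2\sum\nolimits_k\EE\|\Delta_k\|^2
\end{equation}
for every finite martingale difference sequence in $L^2$. One can take $\mu=1$ for a Euclidean norm, and hence $\mu=\sqrt d$ for any norm by John's theorem. For $\ell_p$ with $p\geq2$, the smoothness inequality in \cite{BCL} gives $\mu^2=p-1$. Comparing with $p=2\ln d$ yields $\mu^2=2e\ln d$ for the supremum norm when $d\ge3$. In \cite{BC} the variance is measured in the Euclidean norm and $\mu$ has a different meaning; see Remark \ref{rem:normalization}.

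\subsection{Related work}
The $O(1/\sqrt\tau)$ bound for the exact iteration in normed spaces is due to Baillon and Bruck \cite{BB} for constant stepsizes, and to Cominetti, Soto and Vaisman \cite{CSV} in general. Bravo, Cominetti and Pavez \cite{BCP} extended it to inexact iterations. The analysis in \cite{BC} combines that extension with an averaging of the noise, and we use both ingredients. Blaser and Zhang \cite{BZ} carried this approach over to Markovian noise. Sharp rates and lower bounds in general norms are listed as an open direction by Chen and Maguluri \cite{CM}.

Better bounds for \eqref{skm} are known under more structure. For Euclidean norms, last-iterate estimates were obtained by Cortild, Cartis and Peypouquet \cite{CCP}, and by Tamizholi, Chandak and Singh \cite{TCS}, whose mean-square rate is arbitrarily close to $n^{-1/2}$. These papers allow unbounded variances, which we do not. Kar {\em et al.} \cite{KCSB} obtain fast rates for RVI $Q$-learning, in a model where the variance is controlled by the residual. We are not aware of an earlier improvement of \eqref{eq:BC} for general nonexpansive maps in nonsmooth norms under additive i.i.d.\ noise.

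A separate line of work changes the algorithm. Bravo and Contreras \cite{BCo} studied Halpern's iteration with minibatches. Diakonikolas, Guzm\'an and Mart\'inez-Rubio \cite{DGM} and Lee \cite{Lee} then reached the rate $n^{-1/3}$ in spaces of type 2, up to logarithms, and \cite{DGM} shows that this is optimal for the supremum norm in high dimension. Our results do not improve these oracle complexities. They describe the plain iteration, which has no anchor and uses one sample per step.

Several of our tools are classical. Coupling two trajectories through common samples is standard for iterated random functions \cite{DF}, and has been used for constant stepsize gradient methods \cite{DDB} and for random nonexpansive maps \cite{HLS}. Lemma \ref{lem:concentration} is the usual martingale argument for concentration; Chatterjee \cite{Cha} has an analogous variance bound for monotone growth models. Lemma \ref{lem:dissipation} is a quantitative form of Groetsch's argument \cite{Gro}, and the passage from averages to the last iterate is in the spirit of Shamir and Zhang \cite{SZ}. Extending a partially defined map in the supremum norm is also the device behind the deterministic lower bound in \cite{BC18}. Finally, it is known that nonsmooth maps can turn noise into a bias of order $\sqrt\alpha$ \cite{ZHCX}. The two main new steps are the use of a time shift to limit the effect of this bias on the residual, and the construction of \S\ref{sec:lower}.

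\subsection{Structure of the paper}
Section \S\ref{sec:general} proves the error bound in arbitrary norms, and Section \S\ref{sec:convex} deals with uniformly convex norms. The lower bound for Gaussian noise occupies Section \S\ref{sec:lower}. Section \S\ref{sec:comments} comments on what is left open. Two routine estimates are deferred to Appendices \ref{app:resonance} and \ref{app:event}.

\section{Error bounds in arbitrary norms}\label{sec:general}

We rely on the following result, stated here for a constant stepsize. Let $\sigma(y)=\min\{1,1/\sqrt{\pi y}\}$, with $\sigma(0)=1$.

\begin{theorem}[{\cite[Theorem 1]{BCP}}]\label{thm:BCP}
Let $T$ be a nonexpansive map on a Banach space, and let $z_k=(1-\alpha)z_{k-1}+\alpha(Tz_{k-1}+e_k)$ for $k\ge1$. If $\|Tz_k-z_0\|\le\kappa$ for all $k\ge0$, then for all $N\geq 1$
\[
\|z_N-Tz_N\|\le\kappa\,\sigma\big(N\alpha(1-\alpha)\big)+2\sum_{k=1}^N\alpha\|e_k\|\,\sigma\big((N-k)\alpha(1-\alpha)\big)+2\|e_{N+1}\|.
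\]
\end{theorem}

For a given $N$ the hypothesis is needed only for $k\le N+1$, because the later errors can be chosen to keep the sequence constant.

\subsection{Residuals and displacements}
In this subsection we only use \eqref{H3} and the fact that $\EE_{k-1}U_k=0$ and $\EE_{k-1}\|U_k\|^2\le\theta^2$. We first record the reduction of \cite[\S2.1]{BC}, started at an arbitrary time $m\geq0$. Let
\[
\overline U_m=0,\qquad \overline U_k=(1-\alpha)\overline U_{k-1}+\alpha U_k,\qquad z_k=x_k-\overline U_k,
\]
and let $w_k=w_{k-1}-\alpha Aw_{k-1}$ be the exact iteration started from $w_m=x_m$.

\begin{lemma}\label{lem:reduction}
For $k>m$ we have $\EE\|\overline U_k\|\le\eps$, and $z_k=(1-\alpha)z_{k-1}+\alpha(Tz_{k-1}+e_k)$ with $\EE\|e_k\|\le\eps$. Moreover,
\begin{equation}\label{eq:track}
\EE\|x_k-w_k\|\le\eps\,\big(1+(k-m)\alpha\big).
\end{equation}
\end{lemma}
\begin{proof}
By \eqref{eq:type}, $\EE\|\overline U_k\|^2\le\mu^2\theta^2\alpha^2\sum_{i\ge0}(1-\alpha)^{2i}\le\eps^2$. The recursion for $z_k$ holds with $e_k=Tx_{k-1}-Tz_{k-1}$, whose norm is at most $\|\overline U_{k-1}\|$. Finally, $\|z_k-w_k\|\le\|z_{k-1}-w_{k-1}\|+\alpha\|e_k\|$, and summing gives \eqref{eq:track}.
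\end{proof}

Let $b=\lfloor 1/(2\alpha)\rfloor$, so that $\frac14<b\alpha\le\frac12$. We compare the residual with the displacement over $b$ steps:
\[
r_k\triangleq\EE\|Ax_k\|,\qquad \delta_k\triangleq\EE\|x_{k+b}-x_k\|.
\]

\begin{lemma}\label{lem:unit}
For all $m\ge0$ we have $\delta_m\le r_m+2\eps$ and $r_m\le6\delta_m+8\eps$. Also, $r_{m+i}\le r_m+4\eps$ whenever $0\leq i\alpha\le1$.
\end{lemma}
\begin{proof}
Since $I-\alpha A$ is nonexpansive, $\|Aw_k\|$ is nonincreasing. Hence $\|w_{m+i}-w_m\|\le i\alpha\|Aw_m\|$. Together with \eqref{eq:track}, these two facts give the first and third inequalities. Since $A$ is 2-Lipschitz we also have
\[
\|w_{m+b}-w_m+b\alpha Aw_m\|\le\alpha\sum_{i=0}^{b-1}2i\alpha\|Aw_m\|\le(b\alpha)^2\|Aw_m\|.
\]
Therefore $\|w_{m+b}-w_m\|\ge b\alpha(1-b\alpha)\|Aw_m\|\ge\frac3{16}\|Aw_m\|$. Using \eqref{eq:track} once more, $\frac3{16}r_m\le\delta_m+\frac32\eps$.
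\end{proof}

The next estimate says that the residual is small whenever the iterates stay close to one another for a long time. It does not require them to stay close to a fixed point.

\begin{proposition}\label{prop:window}
Let $0\le m<n$ and $L=(n-m)\alpha$. If $\EE\|x_k-x_m\|\le\Delta$ for $m\le k\le n+1+b$, then
\[
r_n\le C\Big(\frac{\Delta+\eps}{\sqrt L}+\eps\sqrt L\Big).
\]
\end{proposition}
\begin{proof}
For $m\le k\le n+1$ we have $\delta_k\le2\Delta$, so Lemma \ref{lem:unit} gives $r_k\le12\Delta+8\eps$. It follows that
\[
\EE\|Tz_k-z_m\|\le\EE\|\overline U_k\|+r_k+\Delta\le13\Delta+9\eps.
\]
The map $T$, acting pointwise, is nonexpansive on the Banach space $L^1(\Omega;\RR^d)$. We apply Theorem \ref{thm:BCP} in this space to $(z_k)_{k\ge m}$. Since $1-\alpha\ge\frac12$, we obtain
\[
\EE\|Az_n\|\le\frac{13\Delta+9\eps}{\sqrt L}+2\eps\Big(\alpha+\int_0^L\frac{dy}{\sqrt y}\Big)+2\eps.
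\]
To conclude, note that $r_n\le\EE\|Az_n\|+2\eps$ and $2\le\sqrt L+1/\sqrt L$.
\end{proof}

\begin{remark}
By \eqref{eq:track} one can always take $m=0$ and $\Delta=2R+\eps(2+\tau)$, which gives \eqref{eq:BC}. Shorter windows bring nothing in general, because $x_m$ may already be at a distance of order $\eps\tau$ from $\fix(T)$.
\end{remark}

\subsection{A time shift argument}
We now assume \eqref{H1} and \eqref{H2}, so that $(x_k)$ is a time homogeneous Markov chain. The distance between two copies driven by the same samples never increases. Consequently, the mean maps
\[
M_i(x)\triangleq\EE(x_i\mid x_0=x)
\]
are nonexpansive. This implies that the mean of the chain cannot accelerate, however far it drifts.

\begin{lemma}\label{lem:shift}
For $j\ge k\ge0$ and $h\ge0$ we have $\|\EE_k(x_{j+h}-x_j)\|\le\EE_k\|x_{k+h}-x_k\|$.
\end{lemma}
\begin{proof}
By time homogeneity, $\EE_{k+h}\,x_{j+h}=M_{j-k}(x_{k+h})$ and $\EE_k\,x_j=M_{j-k}(x_k)$, with the same map $M_{j-k}$. Thus $\EE_k(x_{j+h}-x_j)=\EE_k\big(M_{j-k}(x_{k+h})-M_{j-k}(x_k)\big)$, and the claim follows.
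\end{proof}

The fluctuations around the mean are only diffusive.

\begin{lemma}\label{lem:concentration}
For all $k\geq 0$ we have $\EE\|x_k-\EE x_k\|\le2\eps\sqrt{k\alpha}$.
\end{lemma}
\begin{proof}
Write $x_k-\EE x_k=\sum_{l=1}^k\Delta_l$ with $\Delta_l=\EE_lx_k-\EE_{l-1}x_k$. The point $\bar x_l=x_l-\alpha U_l$ is $\FF_{l-1}$-measurable. Hence $\Delta_l=V_l-\EE_{l-1}V_l$, where $V_l=M_{k-l}(x_l)-M_{k-l}(\bar x_l)$ satisfies $\|V_l\|\le\alpha\|U_l\|$. It follows that $\EE\|\Delta_l\|^2\le4\alpha^2\theta^2$, and \eqref{eq:type} gives $\EE\|x_k-\EE x_k\|^2\le4\eps^2k\alpha$.
\end{proof}

\subsection{Error bounds}
Combining the last three results we obtain the announced estimate.

\begin{theorem}\label{thm:general}
Assume \eqref{H1}, \eqref{H2} and \eqref{H3}. Then
\[
\EE\|x_n-Tx_n\|\le C\Big(\frac R{\sqrt\tau}+\sqrt{R\eps}+\eps\,\tau^{1/4}\Big).
\]
\end{theorem}
\begin{proof}
Take $x^*\in\fix(T)$ with $\|x_0-x^*\|\le R$. Let $(y_k)$ be the chain started from $y_0=x^*$ and driven by the same samples, so that $\|x_k-y_k\|\le R$ for all $k$. For $k\ge m$, Lemma \ref{lem:shift} and \eqref{eq:track} applied to $(y_k)$ give
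\[
\|\EE y_k-\EE y_m\|\le\EE\|y_{k-m}-x^*\|\le\eps\,\big(1+(k-m)\alpha\big).
\]
Adding the fluctuations from Lemma \ref{lem:concentration}, we get
\[
\EE\|x_k-x_m\|\le2R+4\eps\sqrt{k\alpha}+\eps\,\big(1+(k-m)\alpha\big).
\]
Set $D=R+\eps\sqrt\tau$ and recall that $(1+b)\alpha\le1\le\tau$. For every $m<n$, Proposition \ref{prop:window} then applies with $\Delta=C(D+\eps L)$, so that
\[
r_n\le C\Big(\frac D{\sqrt L}+\eps\sqrt L\Big),\qquad L=(n-m)\alpha.
\]
Let $L_*=\min\{\tau,D/\eps\}$, with $L_*=\tau$ if $\eps=0$. Since $L_*\ge1$, we can choose $m$ such that $L_*/2\le L\le L_*$. This gives $r_n\le C(D/\sqrt\tau+\sqrt{D\eps})$. Finally, $D/\sqrt\tau=R/\sqrt\tau+\eps$ and $\sqrt{D\eps}\le\sqrt{R\eps}+\eps\,\tau^{1/4}$.
\end{proof}

\begin{example}
For $\alpha=1/\sqrt n$ the bound \eqref{eq:BC} does not tend to zero, whereas Theorem \ref{thm:general} gives a residual of order $n^{-1/8}$ in every fixed normed space.
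\end{example}

\section{The case of uniformly convex norms}\label{sec:convex}

In this section the norm is uniformly convex of power type 2. That is, for some $\nu\in(0,1]$,
\begin{equation}\label{UC}\tag{\textsc{uc}}
(\forall\,u,v\in\RR^d)\qquad\Big\|\frac{u+v}2\Big\|^2\le\frac{\|u\|^2+\|v\|^2}2-\frac\nu4\|u-v\|^2.
\end{equation}
The $\ell_p$ and Schatten $p$-norms with $1<p\le2$ satisfy \eqref{UC} with $\nu=p-1$ \cite{BCL}. For any norm and any $\eta>0$, the norm $(\|x\|^2+\eta\|x\|_2^2)^{1/2}$ also satisfies \eqref{UC} for some $\nu$. In particular, the condition implies no differentiability.

\begin{theorem}\label{thm:convex}
Assume \eqref{H1}, \eqref{H2}, \eqref{H3} and \eqref{UC}. Then
\[
\EE\|x_n-Tx_n\|\le\frac C{\sqrt\nu}\Big(\frac R{\sqrt\tau}+\eps\ln(e\tau)\Big).
\]
In particular, for $n\ge4$ and $\alpha=1/\sqrt n$ the expected residual is at most $C\nu^{-1/2}(R+\mu\theta\ln n)\,n^{-1/4}$.
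\end{theorem}

Examples \ref{ex:rotation} and \ref{ex:zero} below show that the terms $R/\sqrt\tau$ and $\eps$ are needed even in the Euclidean plane. The Euclidean proof compares $x_k$ with a fixed point and expands the square, which is not possible without smoothness. We will only compare pairs of trajectories that see the same samples.

\subsection{Fluctuations of the residual}
The assumptions of Theorem \ref{thm:convex} are in force in the next three lemmas.

\begin{lemma}\label{lem:dissipation}
Two chains $(x_k)$ and $(x_k')$ with deterministic initial points, driven by the same samples, satisfy
\[
\sum_{k\ge0}\EE\|Ax_k-Ax_k'\|^2\le\frac2{\nu\alpha}\|x_0-x_0'\|^2.
\]
\end{lemma}
\begin{proof}
Let $u=x_k-x'_k$ and $v=F(x_k,\xi_{k+1})-F(x'_k,\xi_{k+1})$, so that $\|v\|\le\|u\|$. We have $x_{k+1}-x'_{k+1}=(1-2\alpha)u+2\alpha\,\frac{u+v}2$. Convexity and \eqref{UC} yield
\[
\|x_{k+1}-x'_{k+1}\|^2\le\|u\|^2-\tfrac{\nu\alpha}2\|u-v\|^2.
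\]
Since $\EE_k(u-v)=Ax_k-Ax'_k$, the result follows from Jensen's inequality and summation.
\end{proof}

In Lemma \ref{lem:concentration} each sample may have a permanent effect on the position. We now show that its effect on the residual is square summable in time.

\begin{lemma}\label{lem:variance}
For all $k,N\geq 0$ we have $\sum_{j=k}^{k+N}\EE\|Ax_j-\EE_kAx_j\|^2\le8N\eps^2/\nu$.
\end{lemma}
\begin{proof}
Let $\psi_i(x)=\EE(Ax_i\mid x_0=x)$. By Lemma \ref{lem:dissipation},
\begin{equation}\label{eq:psi}
\sum_{i\ge0}\|\psi_i(x)-\psi_i(x')\|^2\le\frac2{\nu\alpha}\|x-x'\|^2.
\end{equation}
With $\bar x_l=x_l-\alpha U_l$ and $V_{l,j}=\psi_{j-l}(x_l)-\psi_{j-l}(\bar x_l)$, we have the martingale decomposition
\[
Ax_j-\EE_kAx_j=\sum_{l=k+1}^j\big(V_{l,j}-\EE_{l-1}V_{l,j}\big).
\]
By \eqref{eq:type}, the sum in the statement is at most $4\mu^2\sum_{l=k+1}^{k+N}\sum_{j\ge l}\EE\|V_{l,j}\|^2$. By \eqref{eq:psi}, each inner sum is at most $2\alpha\theta^2/\nu$.
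\end{proof}

Together with the time shift, this shows that $\delta_k$ is almost nonincreasing on average. It matters that the coefficient of $\delta_k$ below is exactly 1.

\begin{lemma}\label{lem:average}
For $k\ge0$ and $N\ge b$ we have $\displaystyle\frac1N\sum_{j=k+N}^{k+2N-1}\delta_j\le\delta_k+\frac{6\eps}{\sqrt\nu}$.
\end{lemma}
\begin{proof}
For $j\ge k$ consider
\[
D_j\triangleq x_{j+b}-x_j=-\alpha\sum_{i=0}^{b-1}Ax_{j+i}+\alpha\sum_{i=1}^bU_{j+i}.
\]
Lemma \ref{lem:shift} gives $\EE\|\EE_kD_j\|\le\delta_k$. The last term in $D_j$ has zero conditional mean, and its expected norm is at most $\mu\theta\alpha\sqrt b\le\eps$. Setting $f_l=\EE\|Ax_l-\EE_kAx_l\|$, we obtain
\[
\delta_j\le\delta_k+\eps+\alpha\sum_{i=0}^{b-1}f_{j+i}.
\]
When we sum over $j$, only indices $l\in[k+1,k+3N]$ occur, each at most $b$ times. By Cauchy--Schwarz and Lemma \ref{lem:variance}, $\sum_{l=k+1}^{k+3N}f_l\le\sqrt{72}\,N\eps/\sqrt\nu$. The claim follows because $b\alpha\le\frac12$ and $\nu\le1$.
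\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:convex}]
We first find one good index, and then move it towards $n$.

\vspace{1ex}
\noindent\underline{\em A good index}. Let $(y_k)$ be as in the proof of Theorem \ref{thm:general}, and let $N=\lfloor n/2\rfloor$. Since $n\ge1/\alpha\ge2b$, we have $N\ge b$ and $N\ge n/3$. By \eqref{eq:track}, $\EE\|y_b-y_0\|\le2\eps$. Lemmas \ref{lem:average} and \ref{lem:unit}, applied to $(y_k)$, then show that the average of $\EE\|Ay_j\|$ over $N\le j<2N$ is at most $C\eps/\sqrt\nu$. By Lemma \ref{lem:dissipation}, the average of $\EE\|Ax_j-Ay_j\|$ over the same range is at most $R\sqrt{6/(\nu\tau)}$. Hence some $k_0<n$ satisfies
\[
\delta_{k_0}\le r_{k_0}+2\eps\le\frac C{\sqrt\nu}\Big(\frac R{\sqrt\tau}+\eps\Big).
\]

\noindent\underline{\em The last iterate}. As long as $n-k_i\ge2b$, apply Lemma \ref{lem:average} with $k=k_i$ and $N=\lfloor(n-k_i)/2\rfloor$. It provides an index $k_{i+1}<n$ such that
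\[
n-k_{i+1}\le\tfrac23(n-k_i),\qquad\delta_{k_{i+1}}\le\delta_{k_i}+6\eps/\sqrt\nu.
\]
Since $n/(2b)\le2\tau$, after at most $C\ln(e\tau)$ steps we reach an index $k$ with $(n-k)\alpha\le1$. Lemma \ref{lem:unit} then gives $r_n\le6\delta_k+12\eps$, which completes the proof.
\end{proof}

\subsection{Independence alone is not enough}
Consider $\RR^3=\CC\times\RR$ with the norm
\begin{equation}\label{eq:norm3}
\|(v,y)\|^2=|v|^2+|v||y|+y^2=\tfrac12(|v|+|y|)^2+\tfrac12(|v|^2+y^2).
\end{equation}
It satisfies \eqref{UC} with $\nu=\frac13$, and \eqref{eq:type} with $\mu^2=\frac32$.

\begin{proposition}\label{prop:resonance}
There is a universal $\tau_0$ with the following property. For $\alpha\le\frac12$ and $\tau=n\alpha\ge\tau_0$ there exist a map $T$ with $T0=0$, nonexpansive for \eqref{eq:norm3}, and independent centered Gaussian vectors $U_k$ with $\EE\|U_k\|^2\le\theta^2$, such that \eqref{skm} started from $x_0=0$ satisfies $\EE\|x_n-Tx_n\|\ge c\,\theta\sqrt{\alpha\tau}$.
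\end{proposition}
\begin{proof}
The noise is switched on and off in resonance with a rotation. The computation is given in Appendix \ref{app:resonance}.
\end{proof}

In view of Examples \ref{ex:rotation} and \ref{ex:zero}, the best worst-case rate for constant stepsizes in this space is $n^{-1/6}$ for independent noise. For i.i.d.\ noise it is $n^{-1/4}$, up to a logarithm.

\section{A lower bound for Gaussian noise}\label{sec:lower}

A map on $\RR^d$ is called {\em topical} if it preserves the coordinatewise order and commutes with the addition of constant vectors. Topical maps are nonexpansive for $\|\cdot\|_\infty$. They include the dynamic programming operators of undiscounted Markov decision processes and zero-sum games.

\begin{theorem}\label{thm:lower}
Assume \eqref{H3}, let $R,\theta\ge0$, and set $\eps_0=\theta\sqrt\alpha$. There exist a dimension $d\le Cn^4$, a topical map $T:\RR^d\to\RR^d$ with $T0=0$, a point $x_0$ with $\|x_0\|_\infty\le R$, and i.i.d.\ centered Gaussian vectors $U_k$ with $\EE\|U_k\|_\infty^2\le\theta^2$ and covariance of rank at most $C\ln n$, such that
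\[
\EE\|x_n-Tx_n\|_\infty\ge\frac c{(\ln n)^5}\Big(\frac R{\sqrt\tau}+\sqrt{R\eps_0}+\eps_0\,\tau^{1/4}\Big).
\]
\end{theorem}

In these spaces one can take $\mu\le C\sqrt{\ln n}$. Hence Theorems \ref{thm:general} and \ref{thm:lower} match up to a power of $\ln n$.

\begin{corollary}
Let $R=\theta=1$. For every $\alpha\in[\frac1n,\frac12]$, the example in Theorem \ref{thm:lower} has expected residual at least $c\,n^{-1/6}(\ln n)^{-5}$. For $\alpha=n^{-a}$ with a fixed $a\in(0,\frac13)$, the expected residuals of these examples tend to infinity with $n$.
\end{corollary}
\begin{proof}
We have $(n\alpha)^{-1/2}+\alpha^{1/4}\ge n^{-1/6}$, and $\eps_0\tau^{1/4}=n^{(1-3a)/4}$ when $\alpha=n^{-a}$.
\end{proof}

\subsection{Reduction to one construction}
It suffices to work with polyhedral norms.

\begin{lemma}\label{lem:embed}
Let $T$ be nonexpansive on a space $E$ whose norm is $\|x\|=\max_{l\le d}f_l(x)$ with $f_l$ linear. Let $\iota=(f_1,\dots,f_d)$, which is an isometry of $E$ into $(\RR^d,\|\cdot\|_\infty)$. Then there is a topical map $\widetilde T$ on $\RR^d$ with $\widetilde T\circ\iota=\iota\circ T$.
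\end{lemma}
\begin{proof}
Set $(\widetilde Tv)_l=\inf_{x\in E}\{f_l(Tx)+\max_{i}(v_{i}-f_{i}(x))\}$. For $v=\iota x'$ the maximum equals $\|x'-x\|$, so the infimum is $f_l(Tx')$. The formula preserves the order and commutes with adding constants, so it is finite everywhere.
\end{proof}

The map $\iota$ carries trajectories of \eqref{skm} for $T$ to trajectories for $\widetilde T$, with the noise $\iota U_k$. Two elementary examples will cover the easy ranges of the parameters.

\begin{example}\label{ex:rotation}
On $\CC$ take $Tx=e^{\ii\omega}x$ with $\omega=\pi/\lceil\pi\sqrt\tau\rceil$, no noise, and $x_0=R$. Then $\frac34\le\omega\sqrt\tau\le1$ and $x_n=\kappa^nR$, where $\kappa=1-\alpha+\alpha e^{\ii\omega}$. We have
\begin{equation}\label{eq:kappa}
|\kappa|^{2n}\ge(1-\alpha\omega^2)^n\ge(1-1/n)^n\ge\tfrac14.
\end{equation}
Hence $|x_n-Tx_n|\ge R/(5\sqrt\tau)$. The map $T$ is also an isometry for the polygonal norm $\max_j\re(e^{-\ii j\omega}x)$, which lies between $|x|/2$ and $|x|$.
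\end{example}

\begin{example}\label{ex:zero}
On $\RR$ take $T\equiv0$, $x_0=0$ and $U_k\sim N(0,\theta^2)$. Then $x_n$ is centered Gaussian with variance $\theta^2\alpha\,(1-(1-\alpha)^{2n})/(2-\alpha)$, so that $\EE|x_n-Tx_n|\ge\eps_0/2$.
\end{example}

The substance of Theorem \ref{thm:lower} lies in the next statement. From now on we write
\[
H=4\ln n.
\]

\begin{proposition}\label{prop:core}
There are universal constants $n_0$ and $C_0\geq 1$ with the following property. Assume \eqref{H3} and $n\ge n_0$. Let $\rho\in[0,n]$ be such that $D\triangleq\rho+\sqrt\tau\ge C_0H^{10}$. Then there exist a norm that is a maximum of at most $Cn^4$ linear forms, a nonexpansive map $T$ with $T0=0$, a point $x_0$ with $\|x_0\|\le\rho$, and i.i.d.\ centered Gaussian noise of rank at most $C\ln n$, such that
\[
\EE\|U_k\|^2\le H^{10}/\alpha\qquad\text{and}\qquad\PP\big(\|x_n-Tx_n\|\ge\sqrt D/8\big)\ge\tfrac1{10}.
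\]
\end{proposition}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
By Lemma \ref{lem:embed}, we may use whichever of the three constructions gives the largest residual. If $n<n_0$ or $\theta=0$ the two examples suffice, because the expression in parentheses is then at most $C(R/\sqrt\tau+\eps_0)$.

Otherwise, let $\lambda=\eps_0/H^5$, $\rho=\min\{R/\lambda,n\}$ and $D=\rho+\sqrt\tau$. If $D\ge C_0H^{10}$, we dilate the example of Proposition \ref{prop:core} by the factor $\lambda$. This gives $\|x_0\|\le R$, $\EE\|U_k\|^2\le\theta^2$, and an expected residual of at least $c\lambda\sqrt D$. If $D<C_0H^{10}$, then $\lambda\sqrt D\le\sqrt{C_0}\,\eps_0$ and Example \ref{ex:zero} gives the same lower bound.

Now $\lambda\sqrt D\ge\lambda\tau^{1/4}$. If $\rho=R/\lambda$ we also have $\lambda\sqrt D\ge\sqrt{R\lambda}$, while if $R/\lambda>n$ we have $R/\sqrt\tau\ge\sqrt{R\lambda}$. Taking Example \ref{ex:rotation} into account, one of the constructions has expected residual at least $c\,(R/\sqrt\tau+\sqrt{R\lambda}+\lambda\tau^{1/4})$.
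\end{proof}

The rest of this section proves Proposition \ref{prop:core}. Inequalities that hold for all large $n$ are used freely, at the cost of increasing $n_0$. Note that $D\le2n$. We set
\[
\omega=\frac1{\sqrt D},\qquad\zeta=e^{\ii\omega\alpha},\qquad q=1-\frac\alpha H,\qquad h=\Big\lceil\frac H\alpha\Big\rceil,\qquad\pi_u=\alpha(1-\alpha)^{u-1},
\]
and we record that
\begin{equation}\label{eq:h}
h\alpha\le2H,\qquad(1-\alpha)^h\le n^{-4},\qquad q^{-h}\le e^4.
\end{equation}

The idea is as follows. We want the iterates to encode a point $z_k\in\CC$, with modulus about $D$, that rotates at angular speed $\omega$ without damping. Every coordinate of an iterate is an average of past values of that coordinate of $T$, with the weights $\pi_u$. If these values are projections of $z$ onto a fixed direction, the averaging shrinks the rotation. Nothing would be lost if the direction turned together with $z$, but this requires a clock. We will let the noise drive a few independent timers, so that at least one is running at any time. A timer has roughly the amplitude of the averaged noise, which is too small to turn a projection in the whole disc. However, it is large enough to do so on a narrow strip, and one strip suffices to measure the distance between two given points.

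\subsection{Timers driven by the noise}
Let $\chi(y)=\min\{1,\max\{0,y/2\}\}$. We consider the rotating random walk
\begin{equation}\label{eq:z}
z_k=\zeta z_{k-1}+\sqrt\alpha\,g_k,
\end{equation}
together with an auxiliary state $a=(\beta,(y^j,s^j,m^j)_{j\le J})\in\CC\times\RR^{3J}$ that evolves by
\begin{equation}\label{eq:aux}
\left\{\begin{aligned}
\beta_k&=(1-\alpha)\zeta\,\beta_{k-1}+\sqrt\alpha\,g_k,\\
y^j_k&=q\,y^j_{k-1}+\sqrt{\alpha/H}\,g^j_k,\\
s^j_k&=q\,s^j_{k-1}+(1-q)\,\chi(y^j_{k-1}),\\
m^j_k&=(1-\alpha)\,m^j_{k-1}+\alpha\,\chi(y^j_{k-1}).
\end{aligned}\right.
\end{equation}
Here $\re g_k$, $\im g_k$ and $g_k^j$, for $k\in\ZZ$ and $j\le J$, are independent standard Gaussian variables. While $y^j\le0$, the variable $s^j$ decays geometrically and so measures time. A small value of $m^j$ certifies that $\chi(y^j)$ has been negligible in the recent past. The variable $\beta$ stores the recent noise in \eqref{eq:z}.

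The system \eqref{eq:aux} has the form $a_k=(1-\alpha)a_{k-1}+\alpha(Sa_{k-1}+V_k)$, where
\begin{align*}
Sa&=\Big(\tfrac{(1-\alpha)(\zeta-1)}\alpha\,\beta,\ \big((1-\tfrac1H)y^j,\ (1-\tfrac1H)s^j+\tfrac1H\chi(y^j),\ \chi(y^j)\big)_{j\le J}\Big),\\
V_k&=\alpha^{-1/2}\big(g_k,\ (g^j_k/\sqrt H,\,0,\,0)_{j\le J}\big).
\end{align*}
We measure $a$ by the supremum norm of its real coordinates. Since $\chi$ is $\frac12$-Lipschitz and $|\zeta-1|/\alpha\le\omega\le\frac14$, we have
\begin{equation}\label{eq:S}
S0=0,\qquad\|Sa-Sa'\|_\infty\le\big(1-\tfrac1{2H}\big)\|a-a'\|_\infty.
\end{equation}
Unrolling \eqref{eq:aux} into convergent series defines a stationary solution $(a_k)_{k\in\ZZ}$, for which $s^j_k,m^j_k\in[0,1]$.

\begin{lemma}\label{lem:timer}
There are universal constants $s_*,c_*\in(0,1)$ such that the stationary solution satisfies $\PP(s^j_k\ge s_*,\ m^j_k\le n^{-4})\ge c_*$ for all $j$ and $k$.
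\end{lemma}
\begin{proof}
We drop the index $j$ and take $k=2h$. The variable $y_0$ is centered Gaussian with variance $1/(1+q)\in[\frac12,1]$. Hence $\EE s_0=\EE\chi(y_0)\ge2c_1$ for a universal $c_1>0$, and so $\PP(s_0\ge c_1)\ge c_1$. For a large universal $y_*$ we therefore have $\PP(s_0\ge c_1,\,y_0\le y_*)\ge c_1/2$.

For $i\geq 0$ write $y_i=q^i(y_0+G_i)$. The sequence $(G_i)$ is independent of $(s_0,y_0)$. It has the law of a Brownian motion sampled at the times $\frac\alpha H\sum_{l=1}^iq^{-2l}$. By \eqref{eq:h}, these times lie in $[1,4e^{16}]$ when $h\le i\le2h$. With a universal probability $c_2>0$, a Brownian motion stays below $-y_*$ on this interval.

When both events occur, $\chi(y_i)=0$ for $h\le i\le2h$. Then $m_{2h}\le(1-\alpha)^h\le n^{-4}$ and $s_{2h}\ge q^{2h}s_0\ge e^{-8}c_1$. We take $s_*=e^{-8}c_1$ and $c_*=c_1c_2/2$.
\end{proof}

We say that timer $j$ is {\em running} if $s^j\ge s_*$ and $m^j\le n^{-4}$, and we fix $J=\lceil3\ln n/c_*\rceil$. The {\em reading} of a timer is
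\[
t(s)=\frac\alpha{\ln(1/q)}\,\ln\max\{s,s_*\}.
\]
Since $\ln(1/q)\ge\alpha/H$, this function is $(H/s_*)$-Lipschitz, and $|t(s)|\le C_1H$ on $[0,e^4]$ for a universal $C_1$. Moreover,
\begin{equation}\label{eq:reading}
t(q^{-u}s)=t(s)+u\alpha\qquad\text{for }s\ge s_*\text{ and }u\ge0.
\end{equation}

\subsection{Encoding the rotation}
Let $W=(C_1+3)H^2\sqrt D$, and let $[\,\cdot\,]_W$ denote the projection of $\RR$ onto $[-W,W]$. Let $v$ range over the roots of unity of order dividing $4n^2$, and let $p$ range over the integers with $|p|\le DH+1$. Define
\[
\phi_{v,p}(z,t)=\re(\bar vz)\cos\omega t-[\,\im(\bar vz)-p\,]_W\,\sin\omega t.
\]
By Cauchy--Schwarz this function is 1-Lipschitz in $z$. On a strip it is a turning projection:
\begin{equation}\label{eq:strip}
\phi_{v,p}(z,t)=\re(\bar v\,e^{\ii\omega t}z)+p\sin\omega t\qquad\text{if }|\im(\bar vz)-p|\le W.
\end{equation}
At the same time, it depends only weakly on $t$. Indeed, for $|z|\le DH$ and $|t|\le C_1H$ we have
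\[
|\partial_t\phi_{v,p}|\le|z|\,\omega^2|t|+W\omega\le CH^2.
\]
This is where the choice $\omega^2D=1$ is used. It follows that for $|z|\le DH$ and $s,s'\in[0,e^4]$,
\begin{gather}
|\phi_{v,p}(z,t(s))-\phi_{v,p}(z,t(s'))|\le CH^3|s-s'|,\label{eq:lip}\\
|\phi_{v,p}(z,t(s))-\re(\bar vz)|\le CH^3.\label{eq:close}
\end{gather}
Let $\mathcal I$ be the set of all triples $(v,p,j)$ with $j\le J$. We define $\Phi(z,a)\in\RR^{\mathcal I}$ by
\[
\Phi_{v,p,j}(z,a)=\phi_{v,p}(z,t(s^j)).
\]

A {\em history} is a deterministic sequence $(z_k,a_k)_{-h\le k\le0}$ that solves \eqref{eq:z} and \eqref{eq:aux} for some values of $g_k$ and $g^j_k$. For such a sequence we write
\[
B_u\triangleq z_0-\zeta^uz_{-u}=\sum_{i=0}^{u-1}\zeta^i\sqrt\alpha\,g_{-i}.
\]
The history is {\em admissible} if
\begin{itemize}
\item[(a)] $|z_{-u}|\le DH$ and $|B_u|\le H^2$ for $0\le u\le h$, and $|\beta_{-h}|\le H$;
\item[(b)] all the values $s^j_k$ and $m^j_k$ lie in $[0,1]$;
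\item[(c)] some timer is running at time $0$.
\end{itemize}
To an admissible history we associate the triple $(X,a,Y)$ given by
\begin{equation}\label{eq:triple}
X=\sum_{u=1}^h\pi_u\,\Phi(z_{-u},a_{-u}),\qquad a=a_0,\qquad Y=\Phi(z_0,a_0).
\end{equation}
Our aim is a nonexpansive map that sends $(X,a)$ to $(Y,Sa)$. The key point is that the averaging in $X$ loses no distance.

\begin{lemma}\label{lem:decode}
Any two admissible histories satisfy
\[
|z_0-z_0'|\le\|X-X'\|_\infty+CH^3\|a-a'\|_\infty+\tfrac1n.
\]
\end{lemma}
\begin{proof}
Let $j$ be a running timer of the first history. We drop the index $j$ from $y^j,s^j,m^j$. Put $t_u=t(q^{-u}s_0)$ for $0\le u\le h$. By \eqref{eq:h} and \eqref{eq:reading}, $t_u=t_0+u\alpha$ and $|t_u|\le C_1H$. Choose $v$ so that $\bar v\,e^{\ii\omega t_0}(z_0-z_0')$ is zero or has argument at most $n^{-2}$ in absolute value. Let $p$ be an integer nearest to $\im(\bar v\,e^{\ii\omega t_0}z_0)$. We estimate the coordinate $\ell=(v,p,j)$ of $X-X'$, writing $\phi=\phi_{v,p}$.

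\vspace{1ex}
\noindent\underline{\em Replacing the readings by $t_u$}. Solving the recursion for $s$ backwards and using \eqref{eq:h}, we get
\[
|s_{-u}-q^{-u}s_0|=(1-q)\sum_{i=1}^uq^{-(u-i+1)}\chi(y_{-i})\le e^4\alpha\sum_{i=1}^u\chi(y_{-i}).
\]
Since $\alpha\sum_{u\ge i}\pi_u=\pi_i$, it follows that
\[
\sum_{u=1}^h\pi_u|s_{-u}-q^{-u}s_0|\le e^4\sum_{i=1}^h\pi_i\,\chi(y_{-i})\le e^4m_0\le e^4n^{-4}.
\]
The same computation applies to the second history, and gives
\[
\sum_{u=1}^h\pi_u|s'_{-u}-q^{-u}s_0|\le e^4\big(m_0'+|s_0'-s_0|\big)\le e^4\big(n^{-4}+2\|a-a'\|_\infty\big).
\]
By \eqref{eq:lip} we conclude that
\begin{equation}\label{eq:step1}
X_\ell-X'_\ell\ge\sum_{u=1}^h\pi_u\big(\phi(z_{-u},t_u)-\phi(z'_{-u},t_u)\big)-CH^3\big(n^{-4}+\|a-a'\|_\infty\big).
\end{equation}

\noindent\underline{\em Both histories lie in the strip}. By the definition of $B_u$,
\begin{equation}\label{eq:comove}
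e^{\ii\omega t_u}z_{-u}=e^{\ii\omega t_0}(z_0-B_u).
\end{equation}
Hence $|z_{-u}-e^{\ii\omega t_0}z_0|\le\omega|t_u||z_{-u}|+|B_u|\le C_1H^2\sqrt D+H^2$, and likewise for the second history. The choice of $v$ gives $|\im(\bar v\,e^{\ii\omega t_0}(z_0-z'_0))|\le2DHn^{-2}\le1$. Therefore both $\im(\bar vz_{-u})$ and $\im(\bar vz'_{-u})$ are within $C_1H^2\sqrt D+H^2+\frac32\le W$ of $p$.

We can thus use \eqref{eq:strip} and \eqref{eq:comove}. The terms $p\sin\omega t_u$ cancel, and the sum in \eqref{eq:step1} equals
\begin{equation}\label{eq:step2}
\re\Big(\bar v\,e^{\ii\omega t_0}\sum_{u=1}^h\pi_u\big((z_0-z_0')-(B_u-B_u')\big)\Big).
\end{equation}

\noindent\underline{\em Removing the recent noise}. Let $\eta=(1-\alpha)^h\le n^{-4}$. Exchanging the order of summation,
\[
\sum_{u=1}^h\pi_uB_u=\sum_{i=0}^{h-1}\big((1-\alpha)^i-\eta\big)\zeta^i\sqrt\alpha\,g_{-i}=\beta_0-\eta\,(\zeta^h\beta_{-h}+B_h).
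\]
So \eqref{eq:step2} is at least $(1-\eta)\cos(n^{-2})\,|z_0-z'_0|-|\beta_0-\beta_0'|-4\eta H^2$. Now $|z_0-z_0'|\le4nH$ and $|\beta_0-\beta_0'|\le\sqrt2\,\|a-a'\|_\infty$. Substituting in \eqref{eq:step1}, we obtain
\[
X_\ell-X'_\ell\ge|z_0-z'_0|-CH^3\|a-a'\|_\infty-CH^3n^{-3},
\]
and the last term is at most $1/n$ in absolute value.
\end{proof}

We also need a rough description of $X$ and $Y$. Let
\[
\gamma\triangleq\sum_{u\ge1}\pi_u\zeta^{-u}=\frac\alpha{\zeta-1+\alpha}.
\]
We have $|\zeta-1+\alpha|^2=\alpha^2+(1-\alpha)|\zeta-1|^2$ and $\frac2\pi\omega\alpha\le|\zeta-1|\le\omega\alpha$. Since $\omega\leq\frac14$, these imply
\begin{equation}\label{eq:gamma}
1-\omega^2\le|\gamma|\le1,\qquad|1-\gamma|\ge\omega/2.
\end{equation}
For an admissible history, \eqref{eq:close} and the identity $z_{-u}=\zeta^{-u}(z_0-B_u)$ give
\begin{equation}\label{eq:rough}
X_{v,p,j}=\re(\bar v\gamma z_0)+O(H^3),\qquad Y_{v,p,j}=\re(\bar vz_0)+O(H^3).
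\end{equation}

\subsection{The map and its iterates}
Let $\mathcal D$ consist of all the triples \eqref{eq:triple}, together with $(0,0,0)$. We claim that for $K=C_2H^3$, with $C_2$ a large universal constant,
\begin{equation}\label{eq:data}
\|Y-Y'\|_\infty\le\|X-X'\|_\infty+K\|a-a'\|_\infty+\tfrac1n\qquad\text{on }\mathcal D.
\end{equation}
For two admissible histories, \eqref{eq:lip} gives $\|Y-Y'\|_\infty\le|z_0-z'_0|+CH^3\|a-a'\|_\infty$, and we apply Lemma \ref{lem:decode}. To compare an admissible history with $(0,0,0)$, note that $\omega^2|z_0|\le H$. Then \eqref{eq:gamma} and \eqref{eq:rough} yield $\|Y\|_\infty\le|z_0|+CH^3$ and $\|X\|_\infty\ge|z_0|-CH^3$. This suffices, because $\|a\|_\infty\ge s_*$.

We extend these data by McShane's formula \cite{McS}:
\[
G_\ell(X,a)=\inf_{(X',a',Y')\in\mathcal D}\big\{Y'_\ell+\|X-X'\|_\infty+K\|a-a'\|_\infty\big\},\qquad\ell\in\mathcal I.
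\]
By \eqref{eq:data}, $Y_\ell-\frac1n\le G_\ell(X,a)\le Y_\ell$ for all $(X,a,Y)\in\mathcal D$. Hence $G$ is finite everywhere, 1-Lipschitz in $X$, and $K$-Lipschitz in $a$. We finally define
\[
T(X,a)=\big(G(X,a)-G(0,0),\ Sa\big),\qquad\|(X,a)\|=\|X\|_\infty+2HK\|a\|_\infty.
\]
Then $T0=0$. By \eqref{eq:S} the map $T$ is nonexpansive, since $K+2HK(1-\frac1{2H})=2HK$. Moreover,
\begin{equation}\label{eq:interp}
\|T(X,a)-(Y,Sa)\|\le\tfrac1n\qquad\text{for all }(X,a,Y)\in\mathcal D.
\end{equation}

\begin{proof}[Proof of Proposition \ref{prop:core}]
The norm just defined is a maximum of $4|\mathcal I|(3J+2)\le Cn^3H^3\le Cn^4$ linear forms. We take the noise $U_k=(0,V_k)$, which has rank $J+2$ and satisfies
\begin{equation}\label{eq:noise}
\EE\|U_k\|^2\le(2HK)^2\,\EE\|V_k\|_2^2=(2HK)^2\,\frac{2+J/H}\alpha\le\frac{H^{10}}\alpha.
\end{equation}
The initial point is $x_0=\big((\re(\bar v\gamma\rho))_{v,p,j},\,0\big)$, so that $\|x_0\|\le\rho$.

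Let $(a_k)_{k\in\ZZ}$ be the stationary solution of \eqref{eq:aux}, and let $(z_k)_{k\in\ZZ}$ solve \eqref{eq:z} with $z_0=\rho$. Let $\mathcal E$ be the event on which
\begin{itemize}
\item the history $(z_{k+i},a_{k+i})_{-h\le i\le0}$ is admissible for every $0\le k\le n$,
\item $\|a_0\|_\infty\le H$ and $|z_n|\ge D$.
\end{itemize}
By Lemma \ref{lem:event} in Appendix \ref{app:event}, $\PP(\mathcal E)\ge\frac1{10}$. We argue on $\mathcal E$.

Let $Y_k=\Phi(z_k,a_k)$, $X_k=\sum_{u=1}^h\pi_uY_{k-u}$ and $\hat x_k=(X_k,a_k)$. Then $(X_k,a_k,Y_k)\in\mathcal D$ for $0\le k\le n$. For $1\le k\le n$ we have
\[
X_k=(1-\alpha)X_{k-1}+\alpha Y_{k-1}-\alpha(1-\alpha)^hY_{k-1-h}.
\]
By \eqref{eq:h} and \eqref{eq:close}, the last term has norm at most $\alpha/n$. Together with \eqref{eq:interp}, this gives
\[
\big\|\hat x_k-(1-\alpha)\hat x_{k-1}-\alpha(T\hat x_{k-1}+U_k)\big\|\le2\alpha/n.
\]
The true iterates are driven by the same $U_k$. Nonexpansiveness therefore yields $\|x_n-\hat x_n\|\le\|x_0-\hat x_0\|+1$. By \eqref{eq:rough} and $\|a_0\|_\infty\le H$, this is at most $CH^5$.

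On the other hand, \eqref{eq:interp}, \eqref{eq:rough} and \eqref{eq:gamma} give
\[
\|\hat x_n-T\hat x_n\|\ge\|X_n-Y_n\|_\infty-\tfrac1n\ge\tfrac12|1-\gamma||z_n|-CH^3\ge\tfrac14\sqrt D-CH^3.
\]
Since $I-T$ is 2-Lipschitz, we get $\|x_n-Tx_n\|\ge\frac14\sqrt D-CH^5$. This last constant $C$ does not depend on $C_0$. Taking $C_0\ge(8C)^2$, the residual is at least $\sqrt D/8$.
\end{proof}

\begin{remark}\label{rem:normalization}
The bounds in \cite{BC} involve the Euclidean variance $\EE\|U_k\|_2^2$ and a constant $\mu$ with $\|\cdot\|\le\mu\|\cdot\|_2$. If we omit the embedding of Lemma \ref{lem:embed}, our lower bound also holds in that normalization. Indeed, in the coordinates $(X,2HKa)$ we have $\|\cdot\|\le\sqrt2\,\|\cdot\|_2$, and \eqref{eq:noise} bounds the Euclidean variance.
\end{remark}

\section{Some comments on the scope of the results}\label{sec:comments}

Theorem \ref{thm:lower} concerns bounds that depend on the space only through $\mu$, and its examples have a dimension that grows with $n$. We do not know whether the terms $\sqrt{R\eps}$ and $\eps\,\tau^{1/4}$ can be attained in one fixed finite dimensional space. By Theorem \ref{thm:convex}, such a space would have to violate \eqref{UC}. We have not tried to optimize the logarithmic factors.

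All our results are for a constant stepsize, which may depend on the horizon. Lemma \ref{lem:shift} uses time homogeneity, and a decreasing stepsize changes the effective noise level over time. Proposition \ref{prop:resonance} shows that such changes can matter. Finding the exact rates for i.i.d.\ noise with the stepsizes $\alpha_k=1/(k+1)^a$ is not addressed here.

\appendix

\section{Proof of Proposition \ref{prop:resonance}}\label{app:resonance}

Let $\omega=1/\sqrt\tau$ and $T(v,y)=(e^{\ii\omega}v+|y|/2,\,0)$. This map is nonexpansive because $|v|+|y|/2\le\|(v,y)\|$. Write $\kappa=1-\alpha+\alpha e^{\ii\omega}=|\kappa|e^{\ii\vartheta}$. From $\im\kappa=\alpha\sin\omega$ and $\frac12\le\re\kappa\le|\kappa|\le1$ we get $\alpha\omega/2\le\vartheta\le2\alpha\omega\le1$. As in \eqref{eq:kappa}, $|\kappa|^n\ge\frac12$.

Let $\iota_k=1$ if $\cos((n-1-k)\vartheta)>0$, and $\iota_k=0$ otherwise. Take $U_k=(0,\theta\iota_kg_k)$ with independent real standard Gaussian variables $g_k$. The iterates $x_k=(v_k,y_k)$ satisfy
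\[
v_n=\frac\alpha2\sum_{k=1}^{n-1}\kappa^{n-1-k}|y_k|.
\]
The variable $y_k$ is centered Gaussian with variance $\bar s^2p_k$, where $\bar s^2=\theta^2\alpha/(2-\alpha)$, $p_0=0$, and
\[
p_k=(1-\alpha)^2p_{k-1}+\big(1-(1-\alpha)^2\big)\iota_k.
\]

On a run of constant values of $\iota_k$ that starts at $k_1$, we have $|\sqrt{p_k}-\iota_k|\le|p_k-\iota_k|^{1/2}\le(1-\alpha)^{k-k_1+1}$. There are at most $2+n\vartheta/\pi\le C\sqrt\tau$ runs. Hence $\alpha\sum_{k=1}^{n-1}|\sqrt{p_k}-\iota_k|\le C\sqrt\tau$, and therefore
\[
\re\EE v_n\ge\frac{\bar s}{\sqrt{2\pi}}\Big(\frac\alpha2\sum_{j=0}^{n-2}(\cos j\vartheta)_+-C\sqrt\tau\Big).
\]
Now $(\cos x)_+\ge\frac12(\cos x+\cos^2x)=\frac14+\frac12\cos x+\frac14\cos2x$. The partial sums of $\cos j\vartheta$ and $\cos2j\vartheta$ are $O(1/\vartheta)$. So the expression in parentheses is at least $\tau/8-C\sqrt\tau$. Looking at the first component of $x_n-Tx_n$, we conclude that
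\[
\EE\|x_n-Tx_n\|\ge|1-e^{\ii\omega}|\,|\EE v_n|-\tfrac12\EE|y_n|\ge\bar s\,(c\sqrt\tau-C).
\]
For $\tau\ge\tau_0$ this is at least $c\,\theta\sqrt{\alpha\tau}$.\qed

\section{The probability of the admissible event}\label{app:event}

\begin{lemma}\label{lem:event}
For $n\ge n_0$, the event $\mathcal E$ in the proof of Proposition \ref{prop:core} has probability at least $\frac1{10}$.
\end{lemma}
\begin{proof}
If $Z$ has independent centered Gaussian real and imaginary parts with a common variance at most $w$, then $\PP(|Z|>x)\le e^{-x^2/(2w)}$. We apply this for $-h\le k\le n$ and $0\le u\le h$.
\begin{itemize}
\item For $z_k-\zeta^k\rho$ the variance is $|k|\alpha\le\tau+2H\le2D^2$. Hence $\PP(|z_k|>DH)\le e^{-(H-1)^2/4}$.
\item For $z_k-\zeta^uz_{k-u}$ it is $u\alpha\le2H$. Hence the modulus exceeds $H^2$ with probability at most $e^{-H^3/4}$.
\item For $\beta_k$ it is $1/(2-\alpha)\le1$. Hence $\PP(|\beta_k|>H)\le e^{-H^2/2}$. Similarly, $\PP(|y^j_0|>H)\le2e^{-H^2/2}$.
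\end{itemize}
Since $h\le2Hn$, there are $O(n^2H^2)$ such events. As $H=4\ln n$, their total probability tends to zero, uniformly in $\alpha$ and $\rho$.

The timers are independent of one another. By Lemma \ref{lem:timer}, the probability that no timer is running at some time $0\le k\le n$ is at most $(n+1)(1-c_*)^J\le(n+1)n^{-3}$. Thus, for large $n$, with probability at least $0.95$ all the histories are admissible and $\|a_0\|_\infty\le H$.

Finally, $\re(\zeta^{-n}z_n)$ has the law of $\rho+\sqrt\tau\,g$ with $g$ a real standard Gaussian variable. Therefore $\PP(|z_n|\ge D)\ge\PP(g\ge1)>0.15$, and $\PP(\mathcal E)\ge0.1$.
\end{proof}

\end{document}
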